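\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Optimality of $k$-d trees among all median hyperplane trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree halves its data repeatedly with axis-parallel cuts. PCA trees,
random projection trees and learned trees allow cuts in any direction. We ask
how much this freedom can help nearest neighbor search on uniform data. The
answer depends on an isoperimetric problem: how small can the surface area of
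the cells be when a convex body is recursively bisected by hyperplanes? We find
the optimal asymptotic constant in every dimension $d$ and for every convex
body. It is the surface area of the box with sides in ratio
$1:2^{1/d}:\cdots:2^{(d-1)/d}$, which is about $2.04d$ at unit volume.
Unrestricted partitions achieve $\OO(\sqrt d)$. We deduce that in fixed
dimension, with leaves of at least polylogarithmic size, the $k$-d tree on this
box has the smallest possible leading constant, averaged over leaf sizes, for
both the failure probability of defeatist search and the backtracking
probability of comprehensive search. The competing hyperplanes may depend on the
data in any way. On the cube, the $k$-d tree is within a factor $1.26$ of
optimal at each individual leaf size, whatever the dimension. The proof uses a
potential function that integrates the deficit in the entropy power inequality
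over all noise levels.
\end{abstract}

\section{Introduction}

A $k$-d tree \cite{Bentley,FBF} organizes $n$ points in $\R^d$ by cutting them
in half along one coordinate, cutting each half along the next coordinate, and
so on, until the leaves hold $n_0$ points each. Many later methods keep the
recursion and change the direction of the cuts. They use principal components
\cite{Sproull,VKD}, random directions \cite{DF,DS}, or hyperplanes learned from
the data \cite{DIRW,KPW}. We call any tree that halves the data by a hyperplane
at each node a \emph{median tree}.

The same two search procedures apply to all median trees. \emph{Defeatist
search} scans the leaf containing the query and stops, so it fails if a cut
separates the query from its nearest neighbor. \emph{Comprehensive search} goes
on to any cell that could hold a closer point. It is always correct, but it may
have to backtrack. Bazzani and Dasgupta \cite{BD} recently analyzed both
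procedures for $k$-d trees. Among their results is that on uniform data in the
cube, defeatist search fails with probability
$\OO(d^{3/2}(\log n_0/n_0)^{1/d})$ once $n_0$ is a large enough multiple of
$\log n$. This leaves open whether the dependence on $d$ comes from the
axis-parallel cuts, and whether some other splitting rule would do better.

For large leaves, errors occur in a thin layer around the cell boundaries, so
the question is one about surface area. Scale the cells to have volume $1$. A
cube then has surface area $2d$, while the isoperimetric inequality only forces
about $\sqrt{2\pi ed}$, and there are tilings of space that achieve
$\OO(\sqrt d)$ \cite{KORW}. The leaf size needed for a given error rate grows as
the $d$-th power of the surface area. A tree with round cells would therefore be
faster than a $k$-d tree by a factor of roughly $d^{d/2}$.

We show that no such tree exists, and we find the exact optimum. Call a box a
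\emph{brick} if its sides are in ratio $1:2^{1/d}:\cdots:2^{(d-1)/d}$. Halving
its longest side gives two bricks, as with a sheet of A4 paper. A brick of
volume $1$ has surface area
\[
 s^*=\frac{1}{\sqrt2\,\sinh\left(\frac{\ln 2}{2d}\right)}\approx 2.04\,d .
\]
Bisect any convex body recursively by hyperplanes, and let $s_l$ be the mean
scaled surface area of the cells at depth $l$. Our main result is that the
average of $s_l$ over any $k$ consecutive depths is at least $s^*-c/k$, where
$c$ depends only on $d$ (Theorem~\ref{thm:main}). Every convex body has a tree
with $s_l\to s^*$ (Theorem~\ref{thm:attain}), so the constant is sharp. The
averaging cannot be removed, because the $k$-d tree on a cube has $s_l=2d<s^*$
at every $d$-th level. For a single depth we prove $s_l\ge1.69d$ on any box, for
all $l$ and $d$, and we obtain $\Omega(d)$ even for cuts that are only roughly
balanced (Theorem~\ref{thm:single}).

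These bounds carry over to search on uniform data, simultaneously for all median
trees that can be built on the sample (Theorem~\ref{thm:searchLower}). We also
determine the error probabilities of the $k$-d tree up to a factor $1+o(1)$
(Theorem~\ref{thm:searchUpper}). Its defeatist search fails with probability
$\Theta(d\,n_0^{-1/d})$. On a brick, its leading constant matches the lower
bound. On the cube, it is within $3\%$ of the lower bound on average over leaf
sizes, and within a factor $1.26$ at each leaf size.

The difficulty is that a single cut can have very small area, if earlier cuts
have prepared a long cell for it. We need to account for such preparation over
arbitrarily many levels and arbitrary cell shapes. To do so, we observe a random
point through Gaussian noise and ask at what noise level its side of each cut
becomes known. The chain rule for mutual information limits how early, in total,
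the cuts can be revealed. On the other hand, a cut of small area is revealed
early. We prove a sharp form of this last statement in which the extremal case
is an interval cut at its midpoint. That is exactly how a $k$-d tree cuts a box.

For $d\ge3$ we know of no earlier lower bound for this problem beyond the
isoperimetric inequality. In the plane, each cut adds at most four corners, so
cells have at most four sides on average in the limit and one can use the
isoperimetric inequality for polygons. Without the tree structure, the problem
is the honeycomb problem for $d=2$, solved by Hales \cite{Hales}, and Kelvin's
problem for $d=3$. Gray and Neuhoff \cite{GN} describe heuristic evidence that
the cells of greedy tree-structured quantizers are cubes and successive halves
of cubes. Their criterion is squared error, which we do not treat. Pestov
\cite{Pestov} proves search lower bounds for general metric trees when
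$d=\omega(\log n)$, while those of \cite{BD} and Panigrahy \cite{Panigrahy}
concern $k$-d trees. Two of our tools have clear antecedents. Ledoux
\cite{Ledoux} compares boundary area with the effect of heat flow, and Hensley
\cite{Hensley} bounds slices of convex bodies by reducing to extremal
log-concave densities on the line.

Our search results concern uniform data, fixed $d$, and leaves of at least
polylogarithmic size. They do not limit the gains from oblique cuts on data of
low intrinsic dimension \cite{DF,VKD}. We also leave open whether $1.69d$ can be
raised to $2d$ at a single depth.

\section{Preliminaries}

We assume $d\ge2$ unless stated otherwise. We write $\log$ for the base-$2$
logarithm, $\phi$ and $\Phi$ for the standard normal density and distribution
function, and $Z$ for an independent standard Gaussian of the appropriate
dimension. From here on, constants in $\OO(\cdot)$ may depend on $d$, and in the
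results on search also on the box containing the data.

\paragraph{Trees.}
For a convex body $C$, let $S(C)$ be its surface area and let
$s(C)=S(C)/\Vol(C)^{1-1/d}$. A \emph{hyperplane tree} on a convex body $K$ has
root cell $K$, and each internal cell is cut by a hyperplane into its two
children. It is a \emph{bisection tree} if every cut halves the volume and all
leaves, if there are any, have the same depth. In that case $s_l$ denotes the
mean of $s(C)$ over the cells at depth $l$. If $C$ is bisected by $H$ into $C_0$
and $C_1$, put $a(C)=\Area(C\cap H)/\Vol(C)^{1-1/d}$. Then
\begin{equation}\label{eq:rec}
 \tfrac12\big(s(C_0)+s(C_1)\big)=2^{-1/d}\big(s(C)+2a(C)\big).
\end{equation}
The brick of volume $1$ has sides $b_i=2^{(d+1-2i)/(2d)}$ for $1\le i\le d$. The
cut across its longest side has area $a^*=2^{-(d-1)/(2d)}$, and
$s^*=2^{-1/d}(s^*+2a^*)$.

\paragraph{Search.}
Let $K$ be an axis-parallel box of volume $1$ and let $n$ be a power of two.
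Draw $n$ data points iid uniformly from $K$. In a median tree, each node at
depth $l$ holds $n_l=n2^{-l}$ of them. Stopping at depth $l$ thus gives leaf
size $n_l$. Call $l$ \emph{admissible} if $\log^5n\le n_l\le n/\log^2n$.

We say that defeatist search \emph{errs} if it misses the nearest neighbor, and
that comprehensive search \emph{errs} if it visits more than one leaf. Fix
either procedure. Given the data and the tree stopped at depth $l$, let $P_l$ be
the probability that it errs on a uniform query $q\in K$.

Let $\omega_d$ be the volume of the unit ball, and let $\xi\in\R^d$ have density
$\exp(-\omega_d\|z\|^d)$. This is the law of the point closest to the origin in
a Poisson process of rate $1$. Put $m=\frac12\E|\xi_1|$ for defeatist search and
$m=\E\|\xi\|$ for comprehensive search. As functions of $d$, these are of order
$1$ and $\sqrt d$. The \emph{normalized error} $\rho_l$ is defined by
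\[
 P_l=\rho_l\cdot m\,n_l^{-1/d}.
\]

\paragraph{Standard facts.}
From convex geometry \cite{Schneider}, we use that surface area is monotone
under inclusion and continuous in the Hausdorff metric, that $C$ contains a ball
of radius $\Vol(C)/S(C)$, and that one-dimensional marginals of the uniform
distribution on $C$ are log-concave. Taking a cone over a central section of
that ball shows that if $\Vol(C)=1$, then $C$ has diameter $\OO(S(C)^{d-1})$.

Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats
\cite{CT}. Gibbs' inequality says that an entropy is at most the expected
logarithmic loss of any predicted distribution. For $X$ uniform on $C$, the
entropy power inequality states that
\begin{equation}\label{eq:epi}
 h(X+\sigma Z)\ge\frac d2\ln\left(\Vol(C)^{2/d}+2\pi e\sigma^2\right).
\end{equation}

\section{Lower Bounds}

We first prove the two geometric bounds and then apply them to search.

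\subsection{Sharp Surface Area Lower Bound}

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $c$ such that every bisection tree on every
convex body in $\R^d$ satisfies
\[
 \frac1k\sum_{l=i}^{i+k-1}s_l\ \ge\ s^*-\frac ck
\]
for any $k$ consecutive depths $i,\dots,i+k-1$ of the tree.
\end{theorem}

\begin{proof}
For $X$ uniform on a convex body $C$, let $I_C(\sigma)=I(X;X+\sigma Z)$. Define
\begin{equation}\label{eq:gamma}
 \Gamma(C)=\int_0^\infty\left[I_C(\sigma)-d\,F\!\left(\frac{\sigma}{\Vol(C)^{1/d}}\right)\right]\frac{d\sigma}{\sigma},
 \qquad
 F(\sigma)=\frac12\ln\left(1+\frac1{2\pi e\sigma^2}\right).
\end{equation}
This is unchanged by scaling $C$. The integrand is nonnegative by
\eqref{eq:epi}, and Lemma~\ref{lem:gammaBound} gives $\Gamma(C)=\OO(s(C))$.

Let $a_l$ and $\Gamma_l$ be the means of $a(C)$ and $\Gamma(C)$ at depth $l$,
and let $x_l=s_l-s^*$. By \eqref{eq:rec}, the inequality
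$a-a^*\ge a^*\ln(a/a^*)$, and Lemma~\ref{lem:potential} below,
\begin{equation}\label{eq:step}
 2^{1/d}x_{l+1}-x_l=2(a_l-a^*)\ge\frac{2a^*}{\ln2}\,(\Gamma_{l+1}-\Gamma_l).
\end{equation}
We must show that $\sum_{l=i}^jx_l\ge-c$ for all $i\le j$. Removing positive
terms from either end only decreases the sum, so we may assume that
$x_i,x_j\in[-s^*,0]$. Then $\Gamma_i=\OO(s_i)=\OO(1)$. Summing \eqref{eq:step}
over $i\le l<j$ and using $\Gamma_j\ge0$ gives
\[
 (2^{1/d}-1)\sum_{l=i+1}^jx_l\ \ge\ x_i-x_j-\frac{2a^*}{\ln2}\Gamma_i\ \ge\ -\OO(1).
\]
The remaining term $x_i$ is at least $-s^*$.
\end{proof}

The next lemma says that a cut with less area than the cut of a brick must be
paid for by a drop in $\Gamma$. Its proof shows that equality holds when any box
is halved parallel to a face.

\begin{lemma}\label{lem:potential}
If a hyperplane bisects a convex body $C$ into $C_0$ and $C_1$, then
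\[
 \frac{\Gamma(C_0)+\Gamma(C_1)}2-\Gamma(C)\ \le\ \ln2\cdot\ln\frac{a(C)}{a^*}.
\]
\end{lemma}

\begin{proof}
Assume $\Vol(C)=1$ and that the hyperplane is $\{x_1=0\}$. Write $a=a(C)$, and
let $\Delta$ be the left-hand side. Let $X$ be uniform on $C$. By the chain
rule,
\[
 I(\sgn X_1;X+\sigma Z)=I_C(\sigma)-\tfrac12\big(I_{C_0}(\sigma)+I_{C_1}(\sigma)\big).
\]
Since $F(\sigma)=-\ln(\sqrt{2\pi e}\,\sigma)+o(1)$ for small $\sigma$, as
$\epsilon\to0$ we have
\begin{align}
 \int_\epsilon^\infty I(\sgn X_1;X+\sigma Z)\frac{d\sigma}\sigma
 &=-\Delta+d\int_\epsilon^{2^{1/d}\epsilon}F(\sigma)\frac{d\sigma}\sigma+o(1)\notag\\
 &=-\Delta-\ln2\left(\ln(\sqrt{2\pi e}\,\epsilon)+\frac{\ln2}{2d}\right)+o(1).\label{eq:body}
\end{align}
Let $U$ be uniform on $[-\frac1{2a},\frac1{2a}]$. The same computation applies
in dimension one to $aU$. There $\Delta=0$, because all intervals have the same
$\Gamma$. Hence
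\begin{equation}\label{eq:interval}
 \int_\epsilon^\infty I(\sgn U;U+\sigma Z)\frac{d\sigma}\sigma
 =-\ln2\left(\ln(\sqrt{2\pi e}\,a\epsilon)+\frac{\ln2}{2}\right)+o(1).
\end{equation}
Subtracting \eqref{eq:interval} from \eqref{eq:body} leaves
$-\Delta+\ln2\cdot\ln(a/a^*)+o(1)$. We claim that this limit is nonnegative.
Discarding coordinates gives
$I(\sgn X_1;X+\sigma Z)\ge I(\sgn X_1;X_1+\sigma Z_1)$. The density of $X_1$ is
log-concave, has median $0$, and equals $a$ there. Both signs have entropy
$\ln2$, so the claim follows from Lemma~\ref{lem:line}.
\end{proof}

It remains to prove the comparison on the line. An asymmetric density can put
more mass near its median than the uniform density of the same height does. We
show that after integration over all noise levels, the longer side of the
distribution makes up for the shorter one.

\begin{lemma}\label{lem:line}
Let $X$ be a bounded real random variable with log-concave density $f$ and
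median $0$. Let $U$ be uniform on the interval of length $1/f(0)$ centered at
$0$. Then
\[
 \int_0^\infty\big[H(\sgn X\mid X+\sigma Z)-H(\sgn U\mid U+\sigma Z)\big]\frac{d\sigma}\sigma\le0 .
\]
\end{lemma}

\begin{proof}
The integral converges absolutely. Indeed, both entropies are at most a multiple
of $\sigma$ by Lemma~\ref{lem:linear}, and both are within a multiple of
$\sigma^{-2}$ of $\ln2$ by the capacity bound for the Gaussian channel. By
scaling, assume $f(0)=1/2$, so that $U$ is uniform on $[-1,1]$. Put
$t=1/\sigma$.

\emph{Step 1: a common predictor.} Let
\[
 \pi_t(w)=P(U>0\mid tU+Z=w)=\frac{\int_0^t\phi(z-w)\,dz}{\int_{-t}^t\phi(z-w)\,dz},
 \qquad \ell_t(x)=-\E\ln\pi_t(tx+Z).
\]
Since $\pi_t(-w)=1-\pi_t(w)$, Gibbs' inequality gives
$H(\sgn X\mid tX+Z)\le\E\ell_t(|X|)$, with equality when $X$ is replaced by $U$.
Define
\[
 G(x)=\int_0^\infty\big(\ell_t(x)-\ell_t(1)\big)\frac{dt}t\qquad(x>0).
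\]
In Step 2 we will see that $\ell_t$ is decreasing and that $xG'(x)$ is bounded
on bounded intervals. Fubini's theorem then applies, and it suffices to prove
\begin{equation}\label{eq:goal}
 \E G(|X|)\le\E G(|U|).
\end{equation}

\emph{Step 2: $G(x)$ is an increasing concave function of $x^{-3/2}$.} Let
$M_w(t)$ be the mean of $N(w,1)$ conditioned on $[0,t]$. Differentiating,
\[
 \partial_w\ln\pi_t(w)=(1-\pi_t(w))\big(M_w(t)+M_{-w}(t)\big)\ge0 .
\]
For $r\ge0$, let $\Psi(t,r)$ be the expectation of this quantity at $w=r+Z$.
Then $\ell_t'(x)=-t\Psi(t,tx)$, so
\begin{equation}\label{eq:Gprime}
 -G'(x)=\int_0^\infty\Psi(t,tx)\,dt=\frac1x\int_0^\infty\Psi(r/x,r)\,dr .
\end{equation}
For $w\ge0$, the ratio $\pi_t(w)/(1-\pi_t(w))$ is the average of the
nondecreasing function $e^{2wz}$ over $z\in[0,t]$ with weight $\phi(z+w)$. Thus
$\pi_t(w)$ is nondecreasing in $t$ when $w\ge0$.

In particular $1-\pi_t(w)\le1-\pi_1(w)=\OO(e^{-w/2})$ for $t\ge1$ and $w\ge0$.
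Also $M_w(t)\le|w|+1$. It follows that $\Psi(t,r)=\OO(1+r)$ for all $t$, and
$\Psi(t,r)=\OO((1+r)e^{-r/2})$ for $t\ge1$. The last integral in
\eqref{eq:Gprime} is therefore bounded for bounded $x$, as promised.

Pairing $w$ with $-w$ gives
\[
 \Psi(t,r)=\int_0^\infty\big(M_w(t)+M_{-w}(t)\big)
 \Big[(1-\pi_t(w))\phi(w-r)+\pi_t(w)\phi(w+r)\Big]dw .
\]
The bracket is nonincreasing in $t$, since $\phi(w-r)\ge\phi(w+r)$. By
Lemma~\ref{lem:mean}, $t^{-3/2}M_{\pm w}(t)$ is nonincreasing too. Hence
$t^{-3/2}\Psi(t,r)$ is nonincreasing in $t$, and by \eqref{eq:Gprime} the
function $-x^{5/2}G'(x)$ is nonnegative and nondecreasing in $x$. Up to a factor
$2/3$, this function is the derivative of $G$ with respect to $x^{-3/2}$.

\emph{Step 3: pairing quantiles.} For $u\in(0,1)$ define $x_\pm=x_\pm(u)>0$ by
\[
 P(0\le X\le x_+)=P(-x_-\le X\le0)=u/2 .
\]
By log-concavity, $f(x)\le\frac12e^{\alpha x}$ for some $\alpha$. Each half-line
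has mass $1/2$, so $|\alpha|\le1$. Integrating the bound gives
$x_\pm\ge u/L(1\pm\alpha u)$, where $L(y)=(y-1)/\ln y$ and $L(1)=1$.
Lemma~\ref{lem:logmean} now gives
\[
 \tfrac12\big(x_+^{-3/2}+x_-^{-3/2}\big)\le u^{-3/2}.
\]
By Step 2, $\frac12(G(x_+)+G(x_-))\le G(u)$. Integrating over $u\in(0,1)$ proves
\eqref{eq:goal}.
\end{proof}

\subsection{Single Depth Lower Bound}

For $0<\beta\le1/2$, let $\kappa_\beta=\sinh(\ln(1/\beta))/\ln(1/\beta)$. In
particular $\kappa_{1/2}=3/(4\ln2)<1.0821$.

\begin{theorem}\label{thm:single}
Consider a finite hyperplane tree on a box $K$ of volume $1$, in which every cut
leaves at least a $\beta$ fraction of the cell's volume on each side. If the
leaves of volume at most $v$ have total volume $\theta$, then
\[
 \sum_{\text{leaves }C}S(C)\ \ge\ \frac{1.83}{\kappa_\beta}\,\theta\,d\,v^{-1/d}.
\]
In particular, every bisection tree on a box has $s_l\ge1.69d$ at every depth.
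\end{theorem}

\begin{proof}
Let $X$ be uniform on $K$, let $C(X)$ be its leaf, and let $Y=X+\sigma Z$ with
$\sigma=2v^{1/d}/\sqrt{2\pi e}$. Applying \eqref{eq:epi} in each leaf,
\begin{equation}\label{eq:singleLow}
 H(C(X)\mid Y)+h(Y)=\sum_C\Vol(C)\big[h(Y\mid X\in C)-\ln\Vol(C)\big]\ge\frac{\theta d}2\ln5 .
\end{equation}
By the chain rule, $H(C(X)\mid Y)$ is a sum over internal cells $D$. The term
for $D$ is $\Vol(D)$ times the entropy of the side of its cut on which $X$ lies,
given $Y$ and $X\in D$. Keep only the component of $Y$ normal to the cut. The
normal component of $X$ has a log-concave conditional density, whose value at
the cut is the area of the cut divided by $\Vol(D)$. If $A$ is the total area of
the cuts, Lemma~\ref{lem:linear}(a) gives
\[
 H(C(X)\mid Y)\le\frac\pi{\sqrt3}\kappa_\beta\sigma A .
\]
Applying Lemma~\ref{lem:linear}(b) to each rescaled coordinate gives
$h(Y)\le\frac{\pi}{\sqrt3}\sigma S(K)/2$. Since $\sum_CS(C)=2A+S(K)$ and
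$\kappa_\beta\ge1$, substituting in \eqref{eq:singleLow} proves the bound with
the constant $\sqrt{6\pi e}\,\ln5/(2\pi)>1.83$. For the last claim, take
$v=2^{-l}$ and note that $1.83/\kappa_{1/2}>1.69$.
\end{proof}

\begin{lemma}\label{lem:linear}
(a) If $X$ has a log-concave density $f$ on $\R$ and
$\beta\le P(X>0)\le1-\beta$, then
$H(\sgn X\mid X+\sigma Z)\le\frac\pi{\sqrt3}\kappa_\beta\sigma f(0)$.
(b) If $U$ is uniform on $[0,1]$, then $h(U+\sigma Z)\le\frac\pi{\sqrt3}\sigma$.
\end{lemma}

\begin{proof}
Let $g(p)=-p\ln p$ and $c_0=2\int g(\Phi(w))\,dw$. Symmetry, integration by
parts and Cauchy--Schwarz give
\[
 c_0=\int\big[g(\Phi(w))+g(1-\Phi(w))\big]dw
 =\E\left[Z\ln\frac{\Phi(Z)}{1-\Phi(Z)}\right]\le\frac\pi{\sqrt3},
\]
since the logistic distribution has variance $\pi^2/3$.

(a) Scale so that $f(0)=1$. We claim that $P(|X|\le x)\le2\kappa_\beta x$. After
a reflection, $f(x)\le e^{\alpha x}$ with $\alpha\ge0$. The claim is clear if
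$\alpha=0$. Otherwise $P(X<0)\le1/\alpha$, so $P(X>0)\le(1/\beta-1)/\alpha$.
With $y=\alpha x$ and $y_0=\ln(1/\beta)$, we get
\[
 \alpha P(|X|\le x)\le e^{\min(y,y_0)}-e^{-y}.
\]
For $y\le y_0$ the right side is $2\sinh y\le2\kappa_\beta y$. Beyond $y_0$ its
derivative is at most $1$. This proves the claim.

Predict a positive sign with probability $\Phi((X+\sigma Z)/\sigma)$. By Gibbs'
inequality, the entropy is at most $\E\ell(|X|/\sigma)$, where
$\ell(x)=-\E\ln\Phi(x+Z)$ decreases to $0$. By the claim, this is at most
$2\kappa_\beta\sigma\int_0^\infty\ell(x)\,dx=\kappa_\beta\sigma c_0$.

(b) The density of $U+\sigma Z$ is $p(y)=1-\Phi(-y/\sigma)-\Phi((y-1)/\sigma)$.
The function $x\mapsto g(1-x)$ is concave and vanishes at $0$, so it is
subadditive. Thus $g(p(y))\le g(\Phi(y/\sigma))+g(\Phi((1-y)/\sigma))$, which
integrates to $\sigma c_0$.
\end{proof}

\subsection{Search Lower Bound}

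\begin{theorem}\label{thm:searchLower}
Fix $d$, the box $K$ and an integer $k\ge1$, and let $c$ be as in
Theorem~\ref{thm:main}. With probability tending to $1$ as $n\to\infty$, every
median tree on the data satisfies the following, for both search procedures.
\begin{enumerate}
\item[(a)] At every admissible depth, $\rho_l\ge1.69d$.
\item[(b)] The average of $\rho_l$ over any $k$ consecutive admissible depths is
at least $s^*-(c+1)/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:sampling}. All $o(1)$ terms below are
uniform over trees and depths. Down to the last admissible depth, cells at depth
$l$ have volume $(1+o(1))2^{-l}$. We may assume $\rho_l\le ks^*$ at the depths
in question, since otherwise there is nothing to prove.

Error is proportional to surface area only for cells that are not too thin, so
we first set the thin cells aside. Fix a small $\eta>0$, put $r=n^{-1/d}$, and
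call a cell \emph{thin} if $rS(C)/\Vol(C)>\eta$. For large $n$ the root is not
thin, and this ratio is at most $3\eta$ for any child of a cell that is not
thin. Let $T_l$ be the tree stopped at depth $l$ or at the first thin cell,
whichever comes first. Let $\Sigma_l$ be the total surface area of its leaves.

Subdividing a cell can only increase the total of the quantity $\lambda$ in
Lemma~\ref{lem:loss}. That lemma and Lemma~\ref{lem:sampling} therefore give
\begin{equation}\label{eq:pruned}
 \rho_l\ge\big(\chi(3\eta)-o(1)\big)2^{-l/d}\,\Sigma_l-o(1),
\end{equation}
where $\chi(3\eta)\to1$ as $\eta\to0$. In particular
$r\Sigma_l=\OO(k\,n_l^{-1/d})=o(1)$. The thin leaves of $T_l$ thus have total
volume at most $r\Sigma_l/\eta=o(1)$.

For (a), apply Theorem~\ref{thm:single} to $T_l$ with $v=(1+o(1))2^{-l}$,
$\beta=1/2-o(1)$ and $\theta=1-o(1)$. Since $1.83/\kappa_{1/2}>1.69$, the claim
follows from \eqref{eq:pruned} for small enough $\eta$.

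For (b), let the depths be $i,\dots,i+k-1$. For a cell $C$ at depth $i$, let
$s_j(C)$ be the mean of $s$ over its descendants $j$ levels down. We claim that,
uniformly in $C$,
\begin{equation}\label{eq:robust}
 \sum_{j<k}s_j(C)\ge ks^*-c-o(1).
\end{equation}
Suppose a sequence of cells violates this by a fixed amount, and scale them to
volume $1$. Their surface areas are bounded, and hence so are their diameters.
By Blaschke's selection theorem, after translating and passing to a subsequence,
the cells converge together with their finitely many cuts. The limit is an exact
bisection tree that violates Theorem~\ref{thm:main}.

Call a cell at depth $i$ \emph{clean} if it does not overlap a thin leaf of
$T_{i+k-1}$. Any other cell at depth $i$ has at least a $2^{-k}$ fraction of its
volume in such leaves, so a $1-o(1)$ fraction of the cells are clean. For $j<k$,
the descendants of a clean cell at depth $i+j$ are leaves of $T_{i+j}$. Hence
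\eqref{eq:pruned} gives
\[
 \rho_{i+j}\ge\big(\chi(3\eta)-o(1)\big)\,2^{-i}\sum_{C\text{ clean}}s_j(C)-o(1).
\]
Sum over $j<k$, use \eqref{eq:robust}, and take $\eta$ small in terms of $k$.
\end{proof}

\section{Upper Bounds}

\subsection{Search Upper Bound}

\begin{theorem}\label{thm:searchUpper}
Fix $d$ and build the $k$-d tree that cycles through the coordinates in order.
With probability tending to $1$ as $n\to\infty$, for both search procedures and
uniformly over admissible depths,
\[
 \rho_l=o(1)+
 \begin{cases}
 s^* & \text{if } K=\prod_i[0,b_i],\\
 2(d+j)2^{-j/d},\ \text{ where } j=l\bmod d, & \text{if } K=[0,1]^d.
 \end{cases}
\]
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:sampling}, a cut at depth $i<l$ multiplies one
side of its cell by $\frac12(1+\OO(\log n/\sqrt{n_i}))$. These errors form a
geometric series with sum $o(1)$. Every side of every cell $C$ at depth $l$ is
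therefore within a factor $1+o(1)$ of its length under exact halving. In
particular $rS(C)/\Vol(C)=\OO(n_l^{-1/d})=o(1)$, where $r=n^{-1/d}$.
Lemmas~\ref{lem:loss} and~\ref{lem:sampling} give $\rho_l=s_l+o(1)$, where $s_l$
is computed for exact halving. On the brick, exact halving produces bricks. On
the cube, it produces cubes with $j$ of their sides halved.
\end{proof}

The value for the cube is $2d(1+x)2^{-x}$ with $x=j/d$. Its maximum is less than
$2.123d<1.26\cdot1.69d$. By concavity, its mean over $j$ is at most
$2d\int_0^1(1+x)2^{-x}dx<2.082d$, while $s^*\ge2.03d$. Together with
Theorem~\ref{thm:searchLower}, this gives the comparisons in the introduction.

\subsection{Surface Area Upper Bound}

The constant $s^*$ can be reached from any starting body. The idea is to use a
few oblique cuts to turn part of the volume into bricks, and to repeat this on
what is left.

\begin{theorem}\label{thm:attain}
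Every convex body in $\R^d$ has an infinite bisection tree with $s_l\to s^*$.
\end{theorem}

\begin{proof}
Suppose that $C$ has diameter $D$ and is bisected perpendicular to a diameter,
by a cut of area $A$. The two cones over the cut show that $AD/d\le\Vol(C)$.
Since $D\ge\Vol(C)^{1/d}$, we get $a(C)\le d$. Choose $\Lambda$ such that
$2^{-1/d}(s+2d)\le s-1$ for all $s>\Lambda$, and let $k$ be given by
Lemma~\ref{lem:chain}.

Build the tree by the following rules. Cut a brick across its longest side. At
any other cell with $s(C)\le\Lambda$, carry out the sequence of cuts from
Lemma~\ref{lem:chain}, and apply the rules afresh to each half that the sequence
discards. Cut all remaining cells perpendicular to a diameter.

Follow a uniformly random path from the root. While the last rule applies,
\eqref{eq:rec} shows that $s(C)$ falls by at least $1$ per step in expectation.
Each such stretch is therefore almost surely finite. Each sequence from
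Lemma~\ref{lem:chain} is followed to its end with probability at least $2^{-k}$.
So the path almost surely reaches a brick, after which $a(C)=a^*$.

A bisection at most doubles $s$, and $a(C)\le s(C)$. Hence every cut in the tree
has $a(C)\le\max(d,2^k\Lambda)$. By bounded convergence, the mean of $a(C)$ at
depth $l$ tends to $a^*$. Now \eqref{eq:rec} gives $s_l\to s^*$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every $d$ and $\Lambda$ there is a $k$ such that any convex body $C$ with
$s(C)\le\Lambda$ can be reduced to a brick in at most $k$ steps, each of which
bisects by a hyperplane and keeps one half.
\end{lemma}

\begin{proof}
Scale to $\Vol(C)=1$. Then $C$ has bounded diameter and contains a ball of
radius $1/\Lambda$. Bisect along the coordinates in turn, keeping the half that
contains the center of this ball. Each cut multiplies the extent along its
coordinate by at most $2^{-1/d}$. This is because a half with a fraction $t$ of
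the extent contains a copy of the cell scaled by $t$. After a bounded number of
steps the cell lies in the interior of $C$, so it is a box. Its volume is
bounded below, so its aspect ratio is bounded.

Next we adjust side $i<d$ at the expense of side $d$. Rescale these two
coordinates to $(x,y)\in[0,1]^2$ and choose $\tau\in[0,1/2]$. Keep the half
$y\le\frac12+\tau(x-\frac12)$. Then keep its half $x\le x_\tau$, where
$(1-\tau)x_\tau+\tau x_\tau^2=\frac12$. Finally keep the half
$y\le1/(8x_\tau)$, which is a rectangle because
$1/(8x_\tau)\le\frac14\le\frac{1-\tau}2$. As $\tau$ varies, $x_\tau$ covers
$[\frac12,\frac{\sqrt5-1}2]$. Four repetitions can therefore multiply side $i$
by any factor in $[\frac1{16},\frac18]$.

In this way, make side $i$ equal to $b_i$ times a power of two for each $i<d$.
The volume is a power of two and $\prod_ib_i=1$, so the same holds for side $d$.
A bounded number of further halvings makes these powers equal.
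\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:gammaBound}
For $d\ge1$ and any convex body $C\subset\R^d$, the potential \eqref{eq:gamma}
satisfies $\Gamma(C)=\OO(s(C))$.
\end{lemma}

\begin{proof}
Assume $\Vol(C)=1$ and write $S=S(C)\ge1$. Since $C$ contains a ball of radius
$1/S$, its $t$-neighborhood has volume at most $(1+tS)^d$. For $\sigma\le1/S$,
put $\tau=\sqrt{\sigma/S}$ and apply Gibbs' inequality with the density
proportional to $e^{-\dist(y,C)/\tau}$. This gives
\[
 h(X+\sigma Z)\le\ln\int_0^\infty e^{-t}(1+\tau St)^d\,dt+\frac{\sigma\sqrt d}\tau=\OO(\sqrt{\sigma S}).
\]
The bracket in \eqref{eq:gamma} equals
$h(X+\sigma Z)-\frac d2\ln(1+2\pi e\sigma^2)$, so this range of $\sigma$
contributes $\OO(1)$. For $\sigma>1/S$, the bracket is at most
$I_C(\sigma)\le\frac d2\ln(1+D^2/\sigma^2)$, where $D=\OO(S^{d-1})$ is the
diameter. This range contributes $\OO(1+\ln^2S)=\OO(S)$.
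\end{proof}

\begin{lemma}\label{lem:mean}
Let $p$ be a positive log-concave function on $\R$, and let
$M(t)=\int_0^tzp(z)\,dz\big/\int_0^tp(z)\,dz$. Then $t^{-3/2}M(t)$ is
nonincreasing for $t>0$.
\end{lemma}

\begin{proof}
We show that $tM'(t)/M(t)\le3/2$. Rescale so that $t=1$ and $\int_0^1p=1$. The
ratio is then $p(1)(1-M(1))/M(1)$. Choose $\alpha$ so that the density
$p_\alpha\propto e^{\alpha z}$ on $[0,1]$ has $p_\alpha(1)=p(1)$. By
log-concavity, the set where $p\ge p_\alpha$ is an interval containing $1$. So
$M(1)$ is at least the mean $\mu(\alpha)$ of $p_\alpha$, and it suffices to
treat $p=p_\alpha$.

In that case $M(t)=t\mu(\alpha t)$, and we need
$\alpha\mu'(\alpha)\le\mu(\alpha)/2$. We have
\[
 \mu(\alpha)=\frac1{1-e^{-\alpha}}-\frac1\alpha,\qquad
 0\le\mu'(\alpha)=\frac1{\alpha^2}-\frac1{4\sinh^2(\alpha/2)}\le\min\left(\frac1{12},\frac1{\alpha^2}\right).
\]
The case $\alpha\le0$ is immediate. For $0\le\alpha\le3$, we have
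$\alpha\mu'\le1/4$ and $\mu\ge1/2$. For $\alpha\ge3$, we have $\alpha\mu'\le1/3$
and $\mu\ge2/3$.
\end{proof}

\begin{lemma}\label{lem:logmean}
Let $L(y)=(y-1)/\ln y$. For $|z|<1$, we have $L(1+z)^{3/2}+L(1-z)^{3/2}\le2$.
\end{lemma}

\begin{proof}
Simpson's rule applied to $L(y)=\int_0^1y^u\,du$ gives Carlson's bound
$L(y)\le(1+4\sqrt y+y)/6$ \cite{Carlson}. By symmetry we may write
$z=\sin2\vartheta$ with $0\le\vartheta<\pi/4$, so that
$\sqrt{1\pm z}=\cos\vartheta\pm\sin\vartheta$. Then $L(1\pm z)\le A\pm B$, where
\[
 A=\frac{1+2\cos\vartheta}3,\qquad B=\frac{(2+\cos\vartheta)\sin\vartheta}3 .
\]
Put $x=1-A\in[0,\frac15]$. Then $B^2\le\sin^2\vartheta\le3x$. The even binomial
coefficients $\binom{3/2}{2j}$ are positive, so
$\frac12((1+y)^{3/2}+(1-y)^{3/2})\le1+(\sqrt2-1)y^2$ on $[0,1]$. Taking $y=B/A$,
\[
 \frac{(A+B)^{3/2}+(A-B)^{3/2}}2\le\frac{A^2+(\sqrt2-1)B^2}{\sqrt A}
 \le\frac{(1-x)^2+1.25x}{\sqrt{1-x}}\le\frac{1-0.55x}{\sqrt{1-x}}\le1 .\qedhere
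\]
\end{proof}

The last two lemmas connect search to surface area. Put $r=n^{-1/d}$. For a
convex body $C$, let $\lambda(C)$ be the expected volume of the set of $q\in C$
such that $q+r\xi\notin C$ (for defeatist search) or
$\dist(q,\partial C)<r\|\xi\|$ (for comprehensive search).

\begin{lemma}\label{lem:loss}
Let $\chi(x)=\E\big[\|\xi\|(1-x\|\xi\|)_+^{d-1}\big]/\E\|\xi\|$, which is
decreasing and tends to $1$ as $x\to0$. Then
\[
 \chi\left(\frac{rS(C)}{\Vol(C)}\right)\le\frac{\lambda(C)}{m\,r\,S(C)}\le1 .
\]
\end{lemma}

\begin{proof}
Condition on $t=r\|\xi\|$, and recall that $C$ contains a ball of radius
$w=\Vol(C)/S(C)$.

For defeatist search, project $C$ along $\xi$. The volume in question is the
integral over this projection of the minimum of $t$ and the chord length. The
chord length is concave and somewhere exceeds $w$. It is thus at least $t$ on a
copy of the projection scaled by $(1-t/w)_+$. So the volume is $t$ times the
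area of the projection, times a factor in $[(1-t/w)_+^{d-1},1]$. The direction
of $\xi$ is uniform and independent of $t$, and by Cauchy's formula the mean
area of the projection is $\frac12S(C)\,\E|\xi_1|/\E\|\xi\|$.

For comprehensive search, the volume is $\int_0^tS(C_{-u})\,du$, where $C_{-u}$
is the set of points of $C$ at distance at least $u$ from $\partial C$. This
convex set contains a copy of $C$ scaled by $1-u/w$ when $u<w$. The volume is
therefore $tS(C)$ times a factor in the same interval. In both cases, take the
expectation over $t$.
\end{proof}

\begin{lemma}\label{lem:sampling}
With probability tending to $1$, the following hold uniformly over all median
trees on the data. Every cell at a depth $l$ with $n_l\ge\log^5n$ has volume
$(1+\OO(\log n/\sqrt{n_l}))2^{-l}$. At every admissible depth,
\[
 P_l=(1+o(1))\sum_{C\text{ at depth }l}\lambda(C)+o(n_l^{-1/d}).
\]
\end{lemma}

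\begin{proof}
The data is a Poisson process of rate $n$ on $K$ conditioned on having $n$
points, an event of probability $\Theta(n^{-1/2})$. We may therefore work with
the Poisson process, provided the exceptional events have probability
$\OO(1/n)$.

Fix a family of $n^{\OO(1)}$ oriented hyperplanes such that every oriented
hyperplane meeting $K$ can be \emph{rounded} to a member, changing its signed
distance function on $K$ by at most $n^{-2}$. Shifting the rounded hyperplanes
by $\pm n^{-2}$ sandwiches any cell between two sets whose volumes differ by
$\OO(1/n)$. These sets come from a fixed family of size $n^{\OO(\log n)}$. By
Bernstein's inequality and a union bound, each member of volume $V$ contains
$nV+\OO(\sqrt{nV}\log n+\log^2n)$ points. This proves the first claim.

Now fix an admissible $l$. There are $n^{\OO(2^l)}$ rounded trees of depth $l$.
Let $p(q)$ be the nearest neighbor of $q$. Outside a null set of queries,
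defeatist search errs exactly when a hyperplane on the path of $q$ separates $q$
from $p(q)$. Comprehensive search errs exactly when such a hyperplane is closer
to $q$ than $p(q)$ is.

Define $R$ by $n\omega_dR^d=\ln n$. Given a rounded tree, call $q$
\emph{ambiguous} if $\dist(q,\partial K)\le R$, if no data point is within $R$
of $q$, or if one of
\[
 \dist(q,H),\qquad\dist(p(q),H),\qquad\big|\dist(q,H)-\|q-p(q)\|\big|
\]
is at most $n^{-2}$ for a hyperplane $H$ on its path. On an unambiguous query,
the rounded tree errs if and only if the original tree does. Let $V_0$ be the
volume of the ambiguous queries, and $V_1$ the volume of the unambiguous queries
on which the rounded tree errs. Then $V_1\le P_l\le V_0+V_1$.

If $\dist(q,\partial K)>R$, the laws of $p(q)-q$ and $r\xi$ agree on the ball of
radius $R$, and both give its complement mass $1/n$. The density of $r\|\xi\|$
is $\OO(1/r)$, and the tree has fewer than $n$ hyperplanes. It follows that
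$\E V_0=\OO(R)$. The same comparison of the two trees, with $q+r\xi$ in place of
$p(q)$, gives $\E V_1=\sum_C\lambda(C)+\OO(R)$. Here the sum is over the leaves
of any tree with the given rounding.

It remains to show that $V\in\{V_0,V_1\}$ is concentrated. Whether $q$ counts
toward $V$ depends only on the points within $R$ of $q$. Tile space by cubes of
side $R$, and group them into $3^d$ classes by their indices modulo $3$. Each
cube contributes at most $R^d$, and contributions within a class are
independent. By H\"older's inequality and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
 \ln\E e^{uV}\le\big(u+u^2(3R)^d\big)\E V\qquad\text{for }|u|\le(3R)^{-d}.
\]
Take $u=\pm\delta(3R)^{-d}$ with $\delta=\log^{-1/4}n$. Then
$|V-\E V|\le\delta\,\E V+t(3R)^d/\delta$ except with probability $2e^{-t}$.
Taking $t$ to be a large multiple of $2^l\log n$ allows a union bound over all
rounded trees and all depths. The additive error is then
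$\OO(R+\log^{9/4}n/n_l)$. This is $o(n_l^{-1/d})$ because $l$ is admissible and
$d\ge2$.
\end{proof}

\end{document}
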